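# Dominating Curves of Polynomial Size for a Dynamic Location Problem in the Plane with Block Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

One facility in the plane is relocated over $T$ time-steps, each with $M$ weighted demand points. The objective is the median objective, and distances are measured by a block norm with $2R$ extreme points. The Finite Dominating Set (FDS) of Maier and Hamacher for this problem is exponential in $T$. We show that, for each time-step, $2R$ polygonal curves with $\mathcal O(T^3M^2R^3)$ edges each determine an optimal next location from every point of the plane. They are computed by a strongly polynomial algorithm in $\mathcal O(T^5M^2R^5\log(TMR))$ operations. Afterwards, an optimal trajectory from any starting point takes $\mathcal O(TR\log(TMR))$ operations. This holds although the optimal cost can have exponentially many linear pieces as a function of the start. The curves depend on the weights. For an octagonal norm we show that every weight-independent FDS can be forced to be exponential, and that the polynomial bound fails for facilities linked by a tree with one branching.

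**Keywords:** dynamic location, block norm, finite dominating set, optimal policy

## 1 Introduction

A mobile vendor or guard has to balance the cost of serving a changing demand against the cost of moving. Maier and Hamacher [MH15] model this as a planar median problem over $T$ time-steps. Their main theorem [MH15, Theorem 5.4] states that, under a block norm, some optimal trajectory is obtained by propagating construction lines forwards and backwards in time from certain intersection points. These points, the lines used and the coinciding locations all have to be enumerated, for which they give the bound $\mathcal O(3.08^TM^{2T+1}R^{2T}\log R)$.

In this paper the enumeration is removed. Everything that later time-steps contribute to the present decision is collected in $2R$ *stopping curves* of polynomial size. From an arbitrary position it is optimal to stay, to follow one fundamental direction up to its stopping curve, or to go to one of at most $2R$ fixed points. The curves also tell which case applies. They depend on the weights but not on the position, so they solve the problem for all starting points at once and remain valid if the facility is diverted from its plan.

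Section 2 reviews related work and Section 3 fixes the model. In Section 4 a relocation is split into moves in a single direction. Section 5 contains the dominating set result (Theorem 5.3), the algorithm (Theorem 5.5) and the exponential examples (Theorem 5.7). Section 6 lists open questions.

## 2 Literature Summary

After [MH15], Maier [Mai15] developed geometric algorithms for two time-steps. Maier, Ullmert and Hamacher [MUH18] derived an FDS for polyhedral gauges and polyhedral feasible regions when the interacting facilities form a tree. On the line, and hence for the rectilinear norm, the cost-to-go functions are small and dynamic programming is efficient, see Kolmogorov, Pock and Rolinek [KPR16]. For general block norms these functions are too large to be stored (Theorem 5.7).

For one starting point, or for a free start, the problem is a linear program by Ward and Wendell [WW85]. For fixed $T$ it can be solved in linear time by the method of Zemel [Zem84]. For growing $T$, the algorithm of Dong, Lee and Ye [DLY21] applies, whose running time depends on the required precision. General linear programming has recently been shown to be strongly polynomial: Li, Tang and Fang [LTF26], improving a first algorithm due to OpenAI, obtain $\mathcal O(nm^2+m^{50})$ operations for $m$ constraints and $n$ variables. For our problem, Theorem 5.5 lowers the resulting exponent of $T$ from 50 to 5, up to a logarithm. For a single trajectory we claim no improvement over [Zem84] when $T$ is fixed, or over [DLY21] when the numbers are short.

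None of these methods describes the solutions for all starting points. That is the task of multiparametric linear programming, see Bemporad, Borrelli and Morari [BBM02], which lists the regions on which the optimal trajectory is affine. Here there can be exponentially many such regions. We know of no earlier polynomial bound on the size of an optimal relocation rule for general block norms.

The idea of storing a single step of each optimal path comes from the last step shortest path maps of Dror, Efrat, Lubiw and Mitchell [DELM03] for Euclidean tours through convex polygons. In our setting the service costs are weighted sums of distances, and the size bound rests on a different argument, which uses subdifferentials. The examples in Section 5.4 use repeated folding, a device known from Ben-Tal and Nemirovski [BN01].

## 3 Problem Formulation

Let $\gamma$ be a block norm on $\mathbb R^2$ whose unit ball $B$ has the extreme points $e_1,\dots,e_{2R}$. These define the *fundamental directions*, and

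$$\gamma(z)=\min\Big\{\sum_r\lambda_r:\ z=\sum_r\lambda_re_r,\ \lambda\ge0\Big\}.\tag{1}$$

Let $T\ge2$. We are given demand points $d_{tm}\in\mathbb R^2$, weights $w_{tm}\ge0$ that are not all zero, and relocation weights $v_t>0$. The problem is

$$\min_{x_1,\dots,x_T\in\mathbb R^2}\ \sum_{t=1}^{T-1}v_t\gamma(x_{t+1}-x_t)+\sum_{t=1}^TG_t(x_t),\qquad G_t(x):=\sum_{m=1}^Mw_{tm}\gamma(d_{tm}-x).\tag{1FDynLoc}$$

The start $x_1$ may be free or prescribed. Define the cost-to-go functions by $W_T:=0$ and

$$V_t:=G_t+W_t,\qquad W_t(x):=\min_y\{v_t\gamma(y-x)+V_{t+1}(y)\}\quad(t<T).$$

A minimizer $y$ is an *optimal successor* of $x$ at time $t$. A trajectory is optimal for its start if and only if each $x_{t+1}$ is an optimal successor of $x_t$. If the start is free, $x_1$ must in addition minimize $V_1$.

The *construction lines* are the lines through demand points in fundamental directions. There are at most $N:=TMR$ of them. The open convex regions into which they cut the plane are the *cells*. There are $\mathcal O(N^2)$ cells with $\mathcal O(N^2)$ corners in total, and every $G_t$ is affine on every cell. A *chord* of a cell $C$ is a nonempty intersection of $C$ with a line.

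We use the following standard facts about a convex piecewise linear function $F:\mathbb R^2\to\mathbb R$. Its *domains* are the maximal two-dimensional closed polygons on which it is affine, and $F$ is the maximum of the corresponding affine functions. The subdifferential $\partial F(x)$ is the convex hull of the gradients of the domains containing $x$. For $y$ near $x$,

$$F(y)=F(x)+\max_{p\in\partial F(x)}\langle p,y-x\rangle.\tag{2}$$

Polygons and segments may be unbounded throughout.

## 4 Relocation in a Single Direction

### Reduction to Elementary Steps

Put $K:=2R(T-1)+1$. For $k=2R(T-1-t)+r$ with $1\le t<T$ and $1\le r\le 2R$, let

$$b_k:=e_r,\qquad c_k:=v_t,\qquad g_k:=\begin{cases}G_{t+1},&r=1,\\0,&r>1.\end{cases}$$

For the last index let $b_K:=e_1$, $c_K:=0$ and $g_K:=G_1$. Thus $k$ runs backwards in time. Define $f_0:=0$ and

$$F_k:=f_{k-1}+g_k,\qquad f_k(x):=\min_{\lambda\ge0}\{F_k(x+\lambda b_k)+c_k\lambda\}.\tag{3}$$

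All these functions are finite, nonnegative, convex and piecewise linear, and the minima are attained.

**Lemma 4.1.** *We have $f_{2R(T-t)}=W_t$ for $t=1,\dots,T$, and $F_K=V_1$.*

*Proof.* The case $t=T$ is clear. If the claim holds for $t+1$, then $2R$ applications of (3) give

$$f_{2R(T-t)}(x)=\min_{\lambda\ge0}\Big\{V_{t+1}\Big(x+\sum_r\lambda_re_r\Big)+v_t\sum_r\lambda_r\Big\}.$$

This equals $W_t(x)$ by (1). Finally, $F_K=W_1+G_1$. □

### Optimality Conditions

The *move region* and the *stopping curve* of step $k$ are

$$U_k:=\Big\{x:\max_{p\in\partial F_k(x)}\langle p,b_k\rangle<-c_k\Big\},$$

$$Z_k:=\Big\{x:\min_{p\in\partial F_k(x)}\langle p,b_k\rangle<-c_k\le\max_{p\in\partial F_k(x)}\langle p,b_k\rangle\Big\}.\tag{4}$$

Let $a_k$ be $b_k$ rotated by a right angle, and let $u_k:=b_k/\langle b_k,b_k\rangle$.

**Lemma 4.2.**

*(i) $U_k$ is open and its boundary is $Z_k$.*

*(ii) If $U_k\ne\emptyset$, then $Z_k$ is a polygonal curve meeting every line parallel to $b_k$ exactly once, and $U_k=\{z-\lambda b_k: z\in Z_k,\ \lambda>0\}$.*

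*(iii) Let $\pi_k(x)$ be the point where the ray $x+\mathbb R_{\ge0}b_k$ meets $Z_k$, and $\pi_k(x):=x$ if there is none. The minimum in (3) is attained at $x+\lambda b_k=\pi_k(x)$. In particular, $f_k\le F_k$ with equality outside $U_k$.*

*(iv) If $U_k\neq\emptyset$, then $\varphi_k(s):=\min\{F_k(y)+c_k\langle u_k,y\rangle:\langle a_k,y\rangle=s\}$ is finite, convex and piecewise linear. The minimum is attained on $Z_k$, and*

$$f_k(x)=\varphi_k(\langle a_k,x\rangle)-c_k\langle u_k,x\rangle\qquad\text{for }x\in U_k.$$

*Proof.* Call a domain of $F_k$ *steep* if its gradient $p$ satisfies $\langle p,b_k\rangle<-c_k$. Then $U_k$ is the complement of the union of the non-steep domains, and its closure is the union of the steep ones. The set $Z_k$ consists of the points lying in domains of both kinds. This proves (i).

Restrict $F_k$ to a line $x+\mathbb Rb_k$. The minimum and maximum in (4) are the left and right derivatives of this restriction. Its slope near $-\infty$ is the least value of $\langle p,b_k\rangle$ over all domains, which is below $-c_k$ if $U_k\ne\emptyset$. Its slope near $+\infty$ is nonnegative because $F_k\ge0$. So the line contains exactly one point of $Z_k$, and the points before it are those of $U_k$. As $Z_k$ is a finite union of closed segments and points, it is the graph of a continuous piecewise linear function. This proves (ii).

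On such a line, $F_k+c_k\langle u_k,\cdot\rangle$ decreases within $U_k$ and is nondecreasing outside it. This gives (iii) and the formula in (iv). The function $\varphi_k$ is convex and piecewise linear because it is a partial minimum of such a function. □

We add the conventions $U_0:=\mathbb R^2$, $\varphi_0:=0$, $a_0:=u_0:=0$ and $c_0:=0$. The *label* of a point $x$ after step $k$ is

$$J_k(x):=\max\{j\le k: x\in U_j\}.$$

Indices $j$ with $U_j=\emptyset$ never occur as labels and are skipped whenever $\varphi_j$ is used.

## 5 1FDynLoc with Block Norms: Dominating Curves

### 5.1 Stopping Curves Inside a Cell

The functions $\varphi_j$ can have exponentially many kinks. We show that, inside a given cell, a later stopping curve uses at most one kink of each.

For $j<k$ put $\ell_{jk}:=g_{j+1}+\dots+g_k-c_j\langle u_j,\cdot\rangle$. For $q\in\mathbb R^2$ let

$$H_{jk}(q):=\Big\{x:\max_{\mu\in\partial\varphi_j(\langle a_j,x\rangle)}\langle \mu a_j+q,\,b_k\rangle<-c_k\Big\}.$$

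Since $\varphi_j$ is convex, this set is empty, the whole plane, or an open half-plane whose boundary is parallel to $b_j$. For a cell $C$ we write $H_{jk}(C)$ when $q$ is the gradient of $\ell_{jk}$ on $C$.

**Lemma 5.1.** *Let $j=J_{k-1}(x)$, and let $\ell_{jk}$ be affine near $x$ with gradient $q$. Then*

$$F_k(x)=\varphi_j(\langle a_j,x\rangle)+\ell_{jk}(x),\qquad \partial F_k(x)\subseteq\partial\varphi_j(\langle a_j,x\rangle)\,a_j+q.\tag{5}$$

*If moreover $x\in Z_k$, then $j\ge1$, the set $H_{jk}(q)$ is a half-plane, and $x$ lies on its boundary.*

*Proof.* By Lemma 4.2(iii), $F_k\le f_j+g_{j+1}+\dots+g_k$ everywhere. Equality holds at $x$, because $x\notin U_i$ for $j<i<k$. Hence every subgradient of $F_k$ at $x$ is also a subgradient of the right-hand side. On the open set $U_j$, which contains $x$, the right-hand side equals $\varphi_j(\langle a_j,\cdot\rangle)+\ell_{jk}$. This proves (5).

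Let $x\in Z_k$, and put $\theta:=\langle a_j,x\rangle$ and $\alpha:=\langle a_j,b_k\rangle$. By (4) and (5),

$$\min\big(\alpha\,\partial\varphi_j(\theta)\big)<-c_k-\langle q,b_k\rangle\le\max\big(\alpha\,\partial\varphi_j(\theta)\big).$$

Thus $\alpha\ne0$ and $j\ge1$. Monotonicity of $\partial\varphi_j$ now gives $H_{jk}(q)=\{y:\alpha\langle a_j,y\rangle<\alpha\theta\}$. □

**Theorem 5.2.** *Let $1\le k\le K$ and let $C$ be a cell.*

*(i) The points of $C$ at which $F_k$ is not differentiable form finitely many pairwise disjoint chords, called kink chords. Along each of them $F_k$ is affine.*

*(ii) $Z_k\cap C$ is a union of at most $k-1$ kink chords. Each lies on the boundary of some $H_{jk}(C)$ with $1\le j<k$.*

*(iii) $Z_k$ has $\mathcal O(kN^2)$ edges. They are parallel to fundamental directions, and all vertices lie on construction lines.*

*Proof.* (i) By (5), $\partial F_k(x)$ is a point or a segment for every $x\in C$. In the second case (2) shows that exactly two domains meet at $x$, and that near $x$ they are complementary half-planes. So a common edge of two domains can neither end nor meet another such edge inside $C$.

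(ii) Every point of $Z_k\cap C$ lies on a kink chord. Along a kink chord $\partial F_k$ is constant, so the chord is either contained in $Z_k$ or disjoint from it. By Lemma 5.1, $Z_k\cap C$ is covered by the at most $k-1$ boundary lines of the sets $H_{jk}(C)$. A chord covered by finitely many lines lies on one of them, and each line carries only one chord of $C$.

(iii) By (i) and (ii), $Z_k$ does not bend inside a cell. Consider a vertex of $Z_k$ that lies on only one construction line. One of its two edges leaves that line, so the vertex is an endpoint of a chord from (ii). There are $\mathcal O(kN^2)$ such endpoints and $\mathcal O(N^2)$ intersections of construction lines. Finally, each edge lies on a construction line or contains a chord from (ii), which is parallel to some $b_j$. □

### 5.2 General Result

For $k=2R(T-1-t)+r$ we write $Z_{t,r}:=Z_k$ and $\pi_{t,r}:=\pi_k$. These objects depend only on $\gamma$, on $v_t,\dots,v_{T-1}$ and on $G_{t+1},\dots,G_T$.

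**Theorem 5.3.** *Consider any instance of (1FDynLoc) with a block norm, and let $t<T$.*

*(i) Each $Z_{t,r}$ is empty or a polygonal curve with $\mathcal O(T^3M^2R^3)$ edges, all in fundamental directions.*

*(ii) For every $x\in\mathbb R^2$, the point $\sigma_t(x):=\pi_{t,1}\circ\dots\circ\pi_{t,2R}(x)$ is an optimal successor of $x$.*

*(iii) There is a set $Y_t$ of at most $2R$ points, independent of $x$, such that for all $x\in\mathbb R^2$*

$$\sigma_t(x)\in\{x\}\cup\{\pi_{t,1}(x),\dots,\pi_{t,2R}(x)\}\cup Y_t .$$

*In particular, the right-hand side is an FDS of at most $4R+1$ points for the next location.*

*Proof.* Part (i) follows from Lemma 4.2 and Theorem 5.2(iii), as $k\le 2RT$ and $N=TMR$.

(ii) Let $\lambda_re_r$ be the displacement made by $\pi_{t,r}$ in the composition, and let $y:=\sigma_t(x)$. Lemmas 4.1 and 4.2(iii), together with (1), give

$$W_t(x)=V_{t+1}(y)+v_t\sum_r\lambda_r\ \ge\ V_{t+1}(y)+v_t\gamma(y-x)\ \ge\ W_t(x).$$

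So $y$ is optimal, and $\sum_r\lambda_r=\gamma(y-x)$.

(iii) By the last equation, the $e_r$ with $\lambda_r>0$ lie on a common edge of $B$. If there is none, then $y=x$. If there is one, then $y=\pi_{t,r}(x)$ for that $r$.

Otherwise they are the two ends of an edge. Let $j<k$ be the corresponding steps, and let $z:=\pi_k(x)$. Then $z\in Z_k$, $J_{k-1}(z)=j$ and $y=\pi_j(z)$. Both steps belong to the same $t$, so $g_{j+1}=\dots=g_k=0$. By Lemma 5.1, $z$ lies on the boundary of $H_{jk}(-c_ju_j)$. This line is parallel to $b_j$ and independent of $x$, and $y$ is its unique point on $Z_j$. Hence each of the $2R$ edges of $B$ contributes at most one point to $Y_t$. □

No assumption on general position or on coinciding locations was needed.

### 5.3 Stopping Curve Algorithm

To construct the curves we need the sets $H_{jk}(C)$, but we cannot afford to write down $\varphi_j$. We represent it by references to earlier functions.

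A *table* for $\varphi_k$ consists of numbers $-\infty=s_0<s_1<\dots<s_n=\infty$, the one-sided derivatives of $\varphi_k$ at the finite $s_i$, and for each $i$ an index $j<k$ and numbers $\alpha,\beta,\delta$ with

$$\varphi_k(s)=\varphi_j(\alpha s+\beta)+\delta s+\text{const}\qquad\text{on }(s_{i-1},s_i).\tag{6}$$

**Lemma 5.4.** *Given tables with at most $S$ intervals each for all indices up to $k$, where $S\ge2$, each of the following queries takes $\mathcal O(k\log S)$ operations:*

*(a) finding a one-sided derivative of $\varphi_k$ at a given point;*

*(b) given $\mu$, finding the endpoint in $[-\infty,\infty]$ of the half-line on which $\varphi_k'<\mu$, or of the half-line on which $\varphi_k'>\mu$.*

*Proof.* For (a), locate by binary search the interval on the relevant side of the point. By (6), one query of type (a) to $\varphi_j$ remains, with the side reversed if $\alpha<0$.

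For (b) we treat $\varphi_k'<\mu$, the other case being symmetric. Find the least $i\ge1$ such that $i=n$ or the left derivative at $s_i$ is at least $\mu$. The endpoint lies in $[s_{i-1},s_i]$, where the condition reads $\alpha\varphi_j'(\alpha s+\beta)<\mu-\delta$. On $\mathbb R$ this inequality describes a left half-line, possibly empty or all of $\mathbb R$. One query of type (b) to $\varphi_j$ gives its endpoint, and we return the nearest point of $[s_{i-1},s_i]$.

In both cases no further query is needed if $j=0$ or $\alpha=0$. Otherwise the index decreases, so there are at most $k$ binary searches. □

The algorithm keeps a set of pairwise disjoint chords in every cell. They divide the cell into open convex polygons, called *faces*. After step $k$ the following holds.

- **(I1)** $J_k$ is constant on each face. Its value is the label of the face.
- **(I2)** $f_k$ is affine along each stored chord.
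- **(I3)** For each face with label $j$ and each corner $z$ of that face, $\partial\varphi_j(\langle a_j,z\rangle)$ is stored.

---

**Algorithm 1: Stopping curves for (1FDynLoc)**

**input:** an instance with a block norm

**output:** the curves $Z_1,\dots,Z_K$ and an optimal trajectory

Build the arrangement of construction lines. Make every cell a face with label $0$.

For $k=1,\dots,K$:

1. Compute $H_{jk}(C)$ for all cells $C$ and all $j<k$.
2. Cut every face $Q\subseteq C$ with label $j$ along the boundary of $H_{jk}(C)$, if that line meets $Q$. The parts keep the label. Call a resulting face *active* if it lies in $H_{jk}(C)$. Establish (I3) at new corners.
3. Obtain $Z_k$ from the segments separating an active from an inactive face. If $Z_k\ne\emptyset$, build a table for $\varphi_k$.
4. Delete all chords between two active faces. Give all resulting active faces the label $k$ and establish (I3) for them.

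Find the endpoint $s$ of the half-line on which $\varphi_K'<0$. Let $x_1$ be the point of $Z_K$ with $\langle a_K,x_1\rangle=s$, and let $x_{t+1}:=\sigma_t(x_t)$ for $t<T$.

---

**Theorem 5.5.** *For every instance of (1FDynLoc) with a block norm, Algorithm 1 computes all stopping curves and an optimal trajectory with*

$$\mathcal O\big(T^5M^2R^5\log(TMR)\big)$$

*arithmetic operations and comparisons. For rational input all numbers have polynomial encoding length. Given the curves, an optimal trajectory for any prescribed start takes $\mathcal O(TR\log(TMR))$ operations.*

*Proof.* **Invariants.** They hold for $k=0$. Assume that they hold after step $k-1$, and let $Q\subseteq C$ be a face with label $j$. By (5),

$$F_k=\varphi_j(\langle a_j,\cdot\rangle)+\ell_{jk}\tag{7}$$

on $Q$, and by continuity on its closure. Since $Q$ is open, $U_k\cap Q=H_{jk}(C)\cap Q$.

A cut made in line 2 therefore lies in $Z_k$, and hence in a kink chord of $F_k$. By (I2), $F_k$ is affine along every old chord, so this kink chord crosses none of them. It is thus contained in $Q$, and the cut is the whole chord. The stored chords remain pairwise disjoint, and by Theorem 5.2(ii) at most $k-1$ are added per cell.

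After line 2, active faces lie in $U_k$ and inactive faces are disjoint from $U_k$. The union of the faces is dense. So the closures of the active faces cover exactly the steep domains, and those of the inactive faces cover exactly the other domains. Hence line 3 finds $Z_k$.

A chord between two active faces lies in $U_k$, so (I1) holds after line 4. Every remaining chord borders an inactive face and is therefore disjoint from $U_k$. On it $f_k=F_k$, and $F_k$ is affine along both old and new chords. This gives (I2).

**Tables.** Divide $Z_k$ into *pieces*, the maximal nondegenerate segments that it shares with a side of an active face, as the faces are after line 2. The pieces cover $Z_k$ and overlap only in endpoints. Parametrize a piece affinely by $z(s)$ with $\langle a_k,z(s)\rangle=s$, and let $j$ be the label of its face. By Lemma 4.2(iv) and (7),

$$\varphi_k(s)=\varphi_j(\langle a_j,z(s)\rangle)+\ell_{jk}(z(s))+c_k\langle u_k,z(s)\rangle .$$

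This has the form (6). The derivative at an endpoint $z$ of the piece follows from $\partial\varphi_j(\langle a_j,z\rangle)$. If $z$ is a corner of the face, this interval is stored. Otherwise $z$ is a vertex of $Z_k$, and we use Lemma 5.4(a).

**The trajectory.** The triangle inequality shows that $V_1$ is coercive, since all $v_t$ and some $w_{tm}$ are positive. As $F_K=V_1$ and $c_K=0$, we have $U_K\neq\emptyset$, and $\varphi_K$ is coercive. So $s$ is finite and minimizes $\varphi_K$, and $x_1$ minimizes $V_1$. The trajectory is optimal by Theorem 5.3(ii). For any start, each of the $2R(T-1)$ maps $\pi_{t,r}$ is evaluated by one binary search along its curve.

**Running time.** The arrangement is built in $\mathcal O(N^2)$ operations [EOS86]. The gradients of all $G_t$ on all cells are found by walking from cell to cell, updating only the terms whose demand point lies on the line being crossed. This takes $\mathcal O(TN^2\log N)$ operations. In each step the gradients of the $\ell_{jk}$ are updated in $\mathcal O(KN^2)$ operations.

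A cell never holds more than $K^2$ chords. So the total number of sides of faces, and the length of each table, is at most $S=\mathcal O(K^2N^2)$. Apart from queries, a step consists of scanning the faces and of sorting along the construction lines and along $Z_k$. This takes $\mathcal O(S\log S)$ operations.

Each step makes $\mathcal O(KN^2)$ queries:

- Line 1 makes at most one query of type (b) for each pair $(j,C)$.
- Line 2 creates at most $2(k-1)$ corners per cell.
- Line 3 makes queries only at the $\mathcal O(kN^2)$ vertices of $Z_k$.
- In line 4, the faces with label $k$ are bounded inside a cell only by the at most $k-1$ chords of $Z_k$. Their corners are endpoints of these chords or corners of the cell.

By Lemma 5.4 a step costs $\mathcal O(K^2N^2\log(KN))$ operations. The total is $\mathcal O(K^3N^2\log(KN))$, which is the claimed bound.

**Encoding length.** Each $F_k$ and $\varphi_k$ is the optimal value of a linear program of polynomial size in which the argument enters only the right-hand side. By duality its affine pieces have polynomial encoding length. Every stored chord is a kink chord of some $F_k$, every finite answer to a query (b) is a kink of some $\varphi_j$, and every stored derivative is a slope of some $\varphi_j$. All other stored numbers arise by a constant number of operations from these, the input and the gradients of the $\ell_{jk}$. A query, or the evaluation of a trajectory, applies $\mathcal O(K)$ affine maps with such coefficients. □

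### 5.4 Limits of the Result

In this subsection $\gamma$ is the octagonal norm

$$\gamma(y)=\max\{2|y_1|+|y_2|,\ |y_1|+2|y_2|\},$$

so $R=4$. Let $g(y):=4\gamma(y)+2\gamma(y-(3,9))+2\gamma(y-(-3,9))$.

**Lemma 5.6.** *Let $x=(\xi,\eta)$ with $|\xi|\le1$ and $\eta<-1$, and let $y^*:=(\xi,-|\xi|)$. Then $\Phi(y):=7\gamma(y-x)+g(y)$ satisfies $\Phi(y^*+h)\ge\Phi(y^*)+\gamma(h)/4$ for all $h\in\mathbb R^2$.*

*Proof.* By symmetry let $\xi\ge0$, and replace $y^*$ by $y^*+h$. As $y^*-x$ points vertically upwards, $\gamma(y-x)$ grows by at least $|h_1|+2h_2$. The term $\gamma(y)$ grows by at least

$$\max\{2h_1-h_2,\ h_1-2h_2\}=\tfrac32(h_1-h_2)+\tfrac12|h_1+h_2|.$$

The last two terms of $g$ sum to $84-8y_2$ on $[-2,2]^2$, so by convexity they grow by at least $-8h_2$. In total $\Phi$ grows by at least

$$7|h_1|+6h_1+2|h_1+h_2|\ge|h_1|+2|h_1+h_2|.$$

The claim follows from $\gamma(h)\le2|h_1|+2|h_2|\le4|h_1|+2|h_1+h_2|$. □

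**Theorem 5.7.** *For the octagonal norm and every $T\ge3$ the following holds.*

*(i) There is an instance with $M=3$ in which the optimal cost, as a function of the start, has at least $2^{T-1}$ linear pieces.*

*(ii) There are demand points with $M=3$ such that every set containing an optimal $x_1$ for each choice of weights has at least $2^{T-1}-1$ elements.*

*(iii) There is a multifacility median problem with $2T$ facilities, linked by a tree with a single branching vertex, that has the following property. As the prescribed position of a leaf runs through a segment, the optimal position of its neighbour is unique and has at least $2^T-4$ affine pieces.*

*Proof.* (i) Let $P$ swap the two coordinates. Define isometries of $\gamma$ by $A_1y:=y$ and $A_{t+1}y:=P(A_ty)+(2^{-t},-3)$. With $\omega_t:=32^{1-t}$ put

$$G_1:=0,\qquad v_t:=7\omega_t,\qquad G_{t+1}(y):=\omega_t\,g(A_ty)\qquad(t<T).$$

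The function $W_{t+1}$ is Lipschitz with respect to $\gamma$ with constant at most $7\omega_t/32<\omega_t/4$. Suppose that $A_tx_t=(\xi_t,\eta_t)$ with $|\xi_t|\le2^{1-t}$ and $\eta_t<-1$. By Lemma 5.6 the optimal successor is unique and satisfies $A_tx_{t+1}=(\xi_t,-|\xi_t|)$. Hence

$$\xi_{t+1}=2^{-t}-|\xi_t|,\qquad\eta_{t+1}=\xi_t-3,$$

and the assumption carries over to $t+1$.

So for a start $(\xi,\eta)$ with $|\xi|\le1$ and $\eta<-1$ the optimal trajectory is unique, and $x_2,\dots,x_T$ depend only on $\xi$. Therefore

$$W_1(\xi,\eta)=\psi(\xi)-14\eta\tag{8}$$

with a convex piecewise linear $\psi$. As a function of $\xi$, the quantity $|\xi_{T-1}|$ has a kink at each of the $2^{T-1}-1$ multiples $\kappa$ of $2^{2-T}$ in $(-1,1)$. If $\psi$ were affine near $\kappa$, then for small $\varepsilon$ the average of the optimal trajectories for $\kappa\pm\varepsilon$ would be optimal for $\kappa$. This contradicts uniqueness. So every such $\kappa$ is a kink of $\psi$.

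(ii) Give the first time-step the demand points $(\pm9,-3)$ with weights $w_\pm$. For $|\xi|<1$ and $\eta$ near $-3$, (8) yields

$$V_1(\xi,\eta)=\psi(\xi)-2(w_+-w_-)\xi+(w_++w_-)|\eta+3|-14\eta+\text{const}.$$

For a kink $\kappa$, choose $w_\pm\ge0$ such that $w_++w_->14$ and $2(w_+-w_-)$ lies in the interior of $\partial\psi(\kappa)$. Then $(\kappa,-3)$ is the only minimizer of $V_1$.

(iii) Take the instance from (i) translated by $(0,3)$, and its mirror image under $P$. Identify their first facilities and call the common facility $y$. Give $y$ the demand points $(9,-3)$ and $(3,-9)$, each with weight $w$. Attach to $y$ a leaf at $(s-3,s+3)$ with link weight $v:=2w+2\varepsilon/3$. Here $2\varepsilon>0$ is smaller than every jump of $\psi'$ in $(-1,1)$, and $s$ runs between the smallest and the largest kink in this interval.

By (8), the optimal total cost for a given $y\in[-1,1]^2$ is, up to a constant,

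$$\psi(y_1)+\psi(y_2)-14(y_1+y_2)+\varepsilon(y_1-y_2)+\tfrac v2|y_1+y_2-2s|.$$

Let $\rho(s)$ be the distance from $s$ to the nearest kink of $\psi$. On the line $y=(s-\tau,s+\tau)$ the cost is $\psi(s-\tau)+\psi(s+\tau)-2\varepsilon\tau$ plus a constant. It decreases strictly for $\tau<\rho(s)$ and increases strictly for $\tau>\rho(s)$. If $w$ is large compared with the Lipschitz constant of $\psi$, leaving this line in direction $\pm(1,1)$ strictly increases the cost.

Thus $(s-\rho(s),s+\rho(s))$ is a strict local minimizer in the interior of $[-1,1]^2$. By convexity it is the unique optimal position of $y$. The function $\rho$ has at least $2(2^{T-1}-2)$ linear pieces. □

## 6 Conclusion and Future Research

For the dynamic median problem in the plane with a block norm, an optimal relocation rule for all positions and all time-steps has polynomial size and can be computed in strongly polynomial time. Theorem 5.7 shows that, in general, no such size bound holds for the optimal cost function, for candidate sets that ignore the weights, or for trees.

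We do not know the true order of the number of edges of a stopping curve, and the exponents in Theorems 5.3 and 5.5 may well be improvable. Lemma 4.2(iv) yields a function of one variable only in the plane, so higher dimensions would need a different argument. It also remains open whether the rule stays polynomial when the distance travelled per time-step is bounded.
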